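\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Def}{\bf Definition}
\newtheorem{Rmk}{\bf Remark}
\newtheorem{Exam}{\bf Example}
\newtheorem{Assn}{\bf Assumption}
\newtheorem{Thm}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{_{\rm r}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ep}{\epsilon}
\newcommand{\ts}{\langle t\rangle}
\newcommand{\id}{{\rm id}}
\newcommand{\End}{\hfill$\square$}
\newenvironment{proof}{{\em Proof.}}{\hfill $\blacksquare$}

\begin{document}

\title{Removing Invertible Jumps from Hybrid Systems with Linearizable Flows by Gluing and Dynamic Feedback}
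\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that state jumps can be removed exactly, with no matching condition on the jump map, from a class of hybrid control systems.
We assume that the flow is feedback linearizable and transversal to the boundary of the flow set, that the jump map is a diffeomorphism, and that the boundary does not involve one of the linearizing outputs.
The last assumption can always be met by adding one idle input to the controller.
A dynamic feedback and a gluing function then turn the plant into a controllable linear system without jumps, restricted to an open set.
A local version holds for differentially flat flows.
For plants with at least two inputs and a unilateral constraint on one linearizing output, every invertible impact law is equivalent to the mirror reflection.
For these plants, any reference that stays in a compact set away from grazing, and whose input has bounded derivatives between jumps, is tracked with exactly linear error dynamics.
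This holds from every non-grazing plant state, for almost every initial state of the compensator.
With a single input and no idle one, a flat output can be continued through the jump if and only if the jump map is induced by a change of the output variable.
\end{abstract}

\section{Introduction}

When the jumps of a hybrid system are triggered by its state, a plant and a reference jump at different instants, however close they are.
Their difference then obeys no useful differential equation, even if the flow is a chain of integrators.
For this reason feedback linearization, which settles the tracking problem for many continuous-time plants, does not by itself settle it for the same plants with impacts.

One remedy is to identify each point of the jump set with its image \cite{SS05,BRS15}.
Kim, Shim, and Seo \cite{KSS} made this a design method.
If a gluing function matches the vector fields on the two sides of the jump, possibly after a static feedback, then a continuous-time controller can be designed for the glued system.
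In their tracking example the jump is the reflection $x^+=-x$, and the glued system is linear.
They compare their feedback with feedback linearization, and they leave open the systematic construction of gluing functions that satisfy the matching condition.

In this paper, we ask when a jump can be cancelled as completely as in that example.
Static feedback already fails for a robot with elastic joints (Example~\ref{ex:single}).
With dynamic feedback, the answer depends on the number of inputs.
Assuming throughout that the jump map is a diffeomorphism and that the flow is transversal to the boundary, we prove the following.
\begin{itemize}
\item Let the flow be globally feedback linearizable with at least two inputs, and let the constraint be $y_1\ge0$ for a linearizing output $y_1$ of relative degree at least two. Then every impact law is equivalent to the mirror reflection, on the whole state space except the grazing states (Theorem~\ref{thm:impact}).
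\item Let the flow be feedback linearizable, and let the boundary have any shape but not involve one of the outputs. Then the plant can be glued globally into an open part of a linear system (Theorem~\ref{thm:general}). With one idle input, no condition on the boundary is left (Corollary~\ref{cor:idle}). A local version holds for flat flows (Corollary~\ref{cor:flat}).
\item With one input, a flat output can be continued through the jump if and only if the jump map is the prolongation of a map $y\mapsto\varphi(y)$ (Theorem~\ref{thm:single}).
\item The plants of the first item track, with linear error dynamics, any reference that stays in a compact non-grazing set and whose input has bounded derivatives between jumps. This holds from every non-grazing plant state and almost every compensator state (Theorem~\ref{thm:track}).
\end{itemize}

Exact removal of jumps has been known for special impact laws.
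The changes of variables of Zhuravlev and Ivanov unfold Newton's law (see \cite{Bro16}), and mirrored references give global tracking for an elastic point mass in certain polyhedral billiards \cite{FTZ13}.
For general jump maps, the tracking results of \cite{Bie13,Bie16,Sac14} are local or rest on Lyapunov conditions to be checked for the given plant.
A compensator that is reset at impacts is used in \cite{MG09} to make one manifold invariant, and \cite{YP23} feeds back the part of the velocity that an impact does not change.
Continuous latent models of hybrid systems are constructed in \cite{TLS26}, without the aim of obtaining a linear control system.
The flat hybrid systems of \cite{SMK13,KH19} are flat in each mode, and their trajectories are pieced together at the transitions.
Here, one smooth curve generates a solution together with all its jumps.

We use the equivalence of systems introduced in \cite{FLMR95,FLMR99}, and the mode variable of \cite[Example~3]{KSS}.
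The new tool is an exchange of two outputs (Lemma~\ref{lem:exchange}).
It continues the motions before and after the jump beyond the boundary, as in \cite{Sac14}, and then erases the old motion with the inverse jump map, as in reversible computation \cite{Ben73}.
The threshold of two inputs has a linear precedent: by a theorem of Stafford, controllable linear systems with polynomial coefficients and at least two inputs are flat without singularities \cite{QR07}.
Our proofs do not use that result.

{\em Notation:}
Smooth means $C^\infty$.
For a formal power series $a(t)=\sum_ja_jt^j$, we write $[a]_m:=(a_0,\dots,a_{m-1})$, and we identify vectors of $\R^m$ with polynomials of degree less than $m$.
For $\sigma=\pm1$, let $S_\sigma:={\rm diag}(\sigma,1,\dots,1)\in\R^{p\times p}$ and $S:=S_{-1}$.
These matrices act on a list of derivatives entry by entry.
A {\em positive multiple} of a function is its product with a smooth positive function.

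\section{Gluing by Dynamic Feedback}\label{sec:gluing}

\subsection{Standing Assumptions}

The plant has a state $x$ in an open set $\XX\subset\R^n$ and an input $u\in\R^p$, and is given by
\begin{align*}
\HH:\left\{\begin{array}{ll}
\dot x=f(x,u)&\text{when } x\in\CC,\\
x^+=g(x)&\text{when } x\in\DD.
\end{array}\right.
\end{align*}

\begin{Assn}\label{ass:plant}
The following hold.\\
{\bf (A1)} The flow is $y_i^{(k_i)}=u_i$, $i=1,\dots,p$, where $k_i\ge1$ and $x$ consists of the $y_i^{(j)}$ with $0\le j<k_i$.\\
{\bf (A2)} There is a smooth $\rho:\XX\to\R$ with $\CC=\{\rho\ge0\}$ and $\{\rho=0\}=\DD\cup\GG$, where $\nabla\rho\cdot f<0$ on $\DD\times\R^p$ and $\nabla\rho\cdot f>0$ on $\GG\times\R^p$.\\
{\bf (A3)} $g:\DD\to\GG$ is a diffeomorphism. \End
\end{Assn}

Condition (A1) covers every flow that is linearizable on $\XX$ by a change of coordinates and a static feedback.
Conditions (A2) and (A3) correspond to the boundary and transversality assumptions of \cite{KSS}, with $\rho=-r_\DD r_\GG$ in the notation used there.
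A solution must jump when it reaches $\DD$, and it then flows from $\GG$ into the interior of $\CC$.
Solutions are taken right-continuous.

\subsection{Gluing Output}

Let $\JJ$ be the space of sequences $\bar y=(y,\dot y,\ddot y,\dots)$ in $\R^p$, and let $\PP$ be the space of sequences $(x,u,\dot u,\dots)$ with $x\in\XX$.
Under (A1), $\PP$ is a subset of $\JJ$.
A {\em domain} in either space is a set obtained by restricting finitely many coordinates to an open set.
A function on a domain is {\em smooth} if it is a smooth function of finitely many coordinates.
Its time derivative, computed by the chain rule, is again smooth.

An {\em isomorphism} is a bijection between domains that commutes with time differentiation and that has, together with its inverse, smooth components \cite{FLMR99}.
A map into $\JJ$ that commutes with time differentiation is determined by its first $p$ components, and we specify only these.
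A {\em flat chart} is an isomorphism from a domain of $\PP$ onto a domain of $\JJ$.
A {\em flat output} is a flat chart $Z:\PP\to\QQ$ defined on all of $\PP$.
Its inverse gives the state and the input as smooth functions $x=X(\bar z)$ and $u=U(\bar z)$ on $\QQ$.

\begin{Def}\label{def:glue}
A flat output $Z:\PP\to\QQ$ is a {\em gluing output} of $\HH$ if\\
{\bf (G1)} $z_1$ is a positive multiple of $\rho$;\\
{\bf (G2)} $S$ maps $\QQ\cap\{z_1=0\}$ onto itself, and $X(S\bar z)=g(X(\bar z))$ at the points of this set with $\dot z_1<0$. \End
\end{Def}

A gluing output linearizes the hybrid system as follows.
Choose $K$ such that $\QQ$, $X$, and $U$ involve only derivatives of order at most $K-2$.
Let $\eta:=(z,\dots,z^{(K-1)})$, which ranges over an open set $\Omega\subset\R^{pK}$, and let $(A,B)$ describe $p$ chains of $K$ integrators.
Consider, on $(\Omega\cap\{z_1\ge0\})\times\{-1,1\}$, the system
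\begin{equation}\label{eq:closed}
\begin{aligned}
&\dot\eta=A\eta+BS_\sigma v,\qquad x=X(\eta),\qquad u=U(\eta),\\
&(\eta,\sigma)^+=(S\eta,-\sigma)\qquad\text{when } x\in\DD .
\end{aligned}
\end{equation}
By (G1) and (G2), $(x,u)$ is a solution of $\HH$.
The map $X:\Omega\to\XX$ is a surjective submersion, as is seen by differentiating the identity $X\circ Z=x$ with respect to $x$.
So, near any point, $x$ can be completed to coordinates $(x,\xi)$ of $\Omega$.
In these coordinates, \eqref{eq:closed} is the plant connected to a dynamic compensator with state $(\xi,\sigma)$ and new input $v$.
Globally, the continuous state of the compensator is the position of $\eta$ in the manifold $X^{-1}(x)$.

Now let $\zeta=\psi(\eta,\sigma):=S_\sigma\eta$.
The map $\psi$ is unchanged by jumps, is injective outside the jump set, has full rank, and is proper onto its image.
Hence it is a gluing function in the sense of \cite[Definition~1]{KSS}.
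Its image is open by (G2), and the glued system is
\begin{equation}\label{eq:linear}
\dot\zeta=A\zeta+Bv .
\end{equation}
It remains to construct gluing outputs.

\subsection{Exchange of Outputs}

The following example contains the main idea.

\begin{Exam}\label{ex:idea}
A particle hits the wall $y_1=0$, and its velocity is changed by a diffeomorphism $G:(-\infty,0)\to(0,\infty)$.
Let $y_1$ and $y_1'$ be its motions before and after the impact, both continued beyond the wall.
(Primes label new objects and never denote derivatives.)
Near the impact, all such pairs are described by either of the equations
\begin{align*}
y_1'&=y_1\,G(\dot y_1)/\dot y_1+y_1^2\,y_2,\\
y_1&=y_1'\,G^{-1}(\dot y_1')/\dot y_1'+(y_1')^2\,y_2',
\end{align*}
with a free function $y_2$ or $y_2'$.
Given $(y_1,y_2)$, the first equation defines $y_1'$ and the second defines $y_2'$.
The division by $(y_1')^2$ is harmless, because the numerator has a double zero at the wall.
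Reading the equations in the opposite order gives the inverse map.
Thus $G$ is realized by an invertible change of two outputs. \End
\end{Exam}

We now make this construction global and extend it to the entire state.
For $\ep=\pm1$, let $\WW_\ep:=\{\bar y:y_1=0,\ \ep\dot y_1>0\}$, and call $\WW:=\WW_-\cup\WW_+$ the {\em wall}.
For a smooth function $F$, let $F\ts:=\sum_jF^{(j)}t^j/j!$ be its formal Taylor series in time at a given point.
At a point of $\WW_\ep$, there is a unique series $a$ with
\begin{equation}\label{eq:a}
y_1\ts=\ep\,t\,e^{a(t)} .
\end{equation}
For each $m\ge1$, the map $(\dot y_1,\dots,y_1^{(m)})\mapsto[a]_m$ is a diffeomorphism from $\{\ep\dot y_1>0\}$ onto $\R^m$.

For $N=(N_1,\dots,N_p)$ with sum $|N|$, define on the wall
$$\pi_N:=\big([a]_{N_1},[y_2\ts]_{N_2},\dots,[y_p\ts]_{N_p}\big)\in\R^{|N|}.$$
Note that $\pi_N\circ S=\pi_N$.
For a pair $O=(O_-,O_+)$ of open subsets of $\R^{|N|}$, define the domain
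$$\JJ_N(O):=\{y_1\ne0\}\cup\bigcup_{\ep=\pm1}\{\bar y\in\WW_\ep:\pi_N(\bar y)\in O_\ep\}.$$
We write $\JJ_m(O)$ when $N=(m,0,\dots,0)$.
If $O_\pm=\R^{|N|}$, this domain is $\JJ^\circ:=\JJ\setminus\{y_1=\dot y_1=0\}$.
A smooth function of $y_1$ and its derivatives alone is written as $P[y_1]$.

\begin{Lem}\label{lem:basic}
(a) If $F$ is smooth on $\JJ_N(O)$ and $F\ts\equiv0\bmod t^m$ at all its wall points, then $F/y_1^m$ extends smoothly to $\JJ_N(O)$.

(b) Let $\phi_0,\dots,\phi_{M-1}$ be smooth functions of the derivatives of $y_1$, defined on $\JJ_m(O)\cap\WW$.
Then there is a smooth $P[y_1]$ on $\JJ_m(O)$ with $P\ts\equiv\sum_j\phi_jt^j\bmod t^M$ at all its wall points.
\end{Lem}

\begin{proof}
It is given in the Appendix.
\end{proof}

\begin{Lem}\label{lem:exchange}
Let $2\le i\le p$ and $1\le m\le M$, and let $\gamma_\ep:O_\ep\to O'_\ep$, $\ep=\pm1$, be diffeomorphisms between open subsets of $\R^m$.
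Then there is an isomorphism $E:\JJ_m(O)\to\JJ_m(O')$, $\bar y\mapsto\bar y'$, such that $y_1'$ is a positive multiple of $y_1$, $y_j'=y_j$ for $j\notin\{1,i\}$, and, on $\WW_\ep$,
\begin{equation}\label{eq:exch}
a'\equiv\gamma_\ep([a]_m)+(\ep t)^m\,y_i\ts \mod t^M,
\end{equation}
where $a'$ is the series \eqref{eq:a} of $y_1'$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:basic}(b), choose $R[y_1]$ on $\JJ^\circ$, $P[y_1]$ on $\JJ_m(O)$, and $P'[y_1]$ on $\JJ_m(O')$ such that, on $\WW_\ep$ and modulo $t^M$,
\begin{gather*}
R\ts\equiv a,\qquad P\ts\equiv\gamma_\ep([a]_m)-a,\\
P'\ts\equiv\gamma_\ep^{-1}([a]_m)-a.
\end{gather*}
Let $T[y_1]:=y_1e^{-R[y_1]}$, so that $T\ts\equiv\ep t\bmod t^{M+1}$.
Define $E$ by
\begin{equation}\label{eq:E}
\begin{gathered}
h:=P[y_1]+T[y_1]^m\,y_i,\\
y_1':=y_1e^h,\qquad y_i':=-\frac{h+P'[y_1']}{T[y_1']^m}.
\end{gathered}
\end{equation}
On the wall we have $a'=a+h\ts$, which gives \eqref{eq:exch}.
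In particular, $[a']_m=\gamma_\ep([a]_m)\in O'_\ep$.
Off the wall, $y_1'\ne0$.
So $P'[y_1']$ and $T[y_1']$ are defined on all of $\JJ_m(O)$.
On the wall,
$$(h+P'[y_1'])\ts\equiv(a'-a)+([a]_m-a')\equiv0\mod t^m .$$
Since $T[y_1']$ is a positive multiple of $y_1$, Lemma~\ref{lem:basic}(a) shows that $y_i'$ is smooth.
Thus $E$ maps $\JJ_m(O)$ into $\JJ_m(O')$.

Let $E':\JJ_m(O')\to\JJ_m(O)$ be defined by \eqref{eq:E} with $P$ and $P'$ interchanged.
At $\bar y'=E(\bar y)$, its exponent is $P'[y_1']+T[y_1']^my_i'=-h$.
Hence its first component is $y_1'e^{-h}=y_1$.
Off the wall, its $i$-th component is $(h-P[y_1])/T[y_1]^m=y_i$, and this extends to the wall by continuity.
So $E'\circ E=\id$, and $E\circ E'=\id$ by symmetry.
\end{proof}

The exchange overwrites $y_i$, which carries a part of the plant state.
However, \eqref{eq:exch} also shows how to save that part first, in the higher derivatives of $y_1$.

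\begin{Thm}\label{thm:real}
Let $p\ge2$ and $N_1,\dots,N_p\ge1$, and let $\gamma_\ep:O_\ep\to O_\ep'$, $\ep=\pm1$, be diffeomorphisms between open subsets of $\R^{|N|}$.
Then there is an isomorphism $\Theta:\JJ_N(O)\to\JJ_N(O')$ whose first component is a positive multiple of $y_1$ and which satisfies
$$\pi_N\circ\Theta=\gamma_\ep\circ\pi_N\qquad\text{on }\JJ_N(O)\cap\WW_\ep .$$
\end{Thm}

\begin{proof}
Let $d:=|N|$ and $m_i:=N_1+\dots+N_{i-1}$.
For $i=2,\dots,p$, let $E_i:\JJ^\circ\to\JJ^\circ$ be given by Lemma~\ref{lem:exchange} with $m=m_i$, $M=m_i+N_i$, and $\gamma_\pm$ the identity of $\R^{m_i}$.
By \eqref{eq:exch}, $E_i$ keeps the first $m_i$ coefficients of $a$ and replaces the next $N_i$ by $\ep^{m_i}[y_i\ts]_{N_i}$.
It does not change $y_{i+1},\dots,y_p$.
Therefore, $\Lambda:=E_p\circ\dots\circ E_2$ satisfies
$$[a]_d\circ\Lambda=L_\ep\pi_N\qquad\text{on }\WW_\ep,$$
where $L_\ep$ is a diagonal matrix with entries $\pm1$.
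As $\Lambda$ preserves $\{y_1\ne0\}$ and each $\WW_\ep$, it maps $\JJ_N(O)$ onto $\JJ_d(L_-O_-,L_+O_+)$, and likewise for $O'$.
Let $E$ be given by Lemma~\ref{lem:exchange} with $i=2$, $m=M=d$, and the diffeomorphisms $L_\ep\circ\gamma_\ep\circ L_\ep$.
Then $\Theta:=\Lambda^{-1}\circ E\circ\Lambda$ has the stated properties.
\end{proof}

\begin{Rmk}
The construction uses $\gamma_\pm$, their inverses, differentiation, division, and extension of functions from a hyperplane.
No differential equation is solved.
The number of derivatives involved is bounded in terms of $N$ alone. \End
\end{Rmk}

\section{Linearization by Gluing}\label{sec:lin}

\subsection{Systems with Impacts}

\begin{Assn}\label{ass:impact}
$p\ge2$, $k_1\ge2$, $\rho=y_1$, and $\XX=\R^n\setminus\{y_1=\dot y_1=0\}$. \End
\end{Assn}

Here $\DD=\{y_1=0,\ \dot y_1<0\}$, $\GG=\{y_1=0,\ \dot y_1>0\}$, and $\PP=\JJ^\circ$.
The grazing states are excluded, as in the impact examples of \cite{KSS}.
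The map $g$ may mix all the remaining components of the state nonlinearly.

\begin{Thm}\label{thm:impact}
Under Assumptions~\ref{ass:plant} and~\ref{ass:impact}, $\HH$ has a gluing output with $\QQ=\JJ^\circ$.
Moreover, for $\bar z\in\WW_-$ and $\bar z'\in\WW_+$, we have $X(\bar z')=g(X(\bar z))$ if and only if
\begin{equation}\label{eq:mirror}
(z_i')^{(j)}=(Sz)_i^{(j)}\quad\text{for all $i$ and $0\le j<k_i$}.
\end{equation}
\end{Thm}

\begin{proof}
Let $N:=(k_1-1,k_2,\dots,k_p)$.
On $\WW_\ep$ we have $x=\theta_\ep\circ\pi_N$, with diffeomorphisms $\theta_-:\R^{n-1}\to\DD$ and $\theta_+:\R^{n-1}\to\GG$.
Let $Z$ be the map $\Theta$ of Theorem~\ref{thm:real} for $\gamma_-=\id$ and $\gamma_+=\theta_-^{-1}\circ g^{-1}\circ\theta_+$.
Then (G1) holds, and
$$X=\theta_-\circ\pi_N\ \text{ on }\WW_-,\qquad X=g\circ\theta_-\circ\pi_N\ \text{ on }\WW_+ .$$
Hence $X(\bar z')=g(X(\bar z))$ if and only if $\pi_N(\bar z')=\pi_N(\bar z)$, which is \eqref{eq:mirror}.
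In particular, (G2) holds.
\end{proof}

In the output $z$, the plant consists of the same chains of integrators with the mirror law \eqref{eq:mirror}.
Thus any two invertible impact laws are equivalent.
Also, every smooth curve $w(t)$ in $\R^p$ whose first component has only simple zeros generates a solution
$$x=X(S_\sigma\bar w),\qquad u=U(S_\sigma\bar w),\qquad\sigma={\rm sgn}\,w_1 .$$
Neither the number of impacts nor their times have to be specified when a motion is planned.

\begin{Exam}\label{ex:robot}
A robot with $p$ elastic joints is modeled by
\begin{align*}
M(q)\ddot q+C(q,\dot q)+K_{\rm s}(q-q_{\rm m})&=0,\\
J_{\rm m}\ddot q_{\rm m}-K_{\rm s}(q-q_{\rm m})&=u_{\rm m},
\end{align*}
with link positions $q\in\R^p$, motor positions $q_{\rm m}\in\R^p$, and positive definite $M(q)$, $J_{\rm m}$, and $K_{\rm s}$.
It has $2p$ degrees of freedom and $p$ inputs.
Its flow is globally feedback linearizable with $y=q$ and $k_i=4$ \cite{Spo87}.
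Let the links be subject to $q_1\ge0$, with Newton's law
$$\dot q^+=\dot q-(1+\nu)\,\dot q_1\frac{M(q)^{-1}e_1}{e_1^\top M(q)^{-1}e_1},\qquad0<\nu\le1,$$
where $e_1=(1,0,\dots,0)$ and $q$, $q_{\rm m}$, $\dot q_{\rm m}$ do not jump.
If $p\ge2$, Theorem~\ref{thm:impact} turns this robot into \eqref{eq:linear}, on the complement of a subspace of codimension two.
The same holds for any other impact law that satisfies (A3). \End
\end{Exam}

\subsection{General Jump Sets}

We now allow $\DD$ and $\GG$ to be curved, far apart, and of any topology.
Let $\hat x$ be the part of $x$ that belongs to $\hat y:=(y_2,\dots,y_p)$.

\begin{Assn}\label{ass:spare}
$p\ge2$ and, after relabeling the outputs, $\XX=\R^{k_1}\times\hat\XX$ and $\rho$ depends only on $\hat x\in\hat\XX$. \End
\end{Assn}

The output that does not enter $\rho$ is used to straighten the boundary.

\begin{Lem}\label{lem:straight}
Under Assumptions~\ref{ass:plant} and~\ref{ass:spare}, there are $N$ with positive entries, open sets $V_\pm\subset\R^{|N|}$, a flat output $Z_0:\PP\to\QQ_0$ satisfying (G1), and diffeomorphisms $\theta_-:V_-\to\DD\times\R^l$ and $\theta_+:V_+\to\GG\times\R^l$ such that
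$$\JJ_N(V)\cap\WW\subset\QQ_0\subset\JJ_N(V),$$
and such that $x\circ Z_0^{-1}$ is the first component of $\theta_\ep\circ\pi_N$ on $\QQ_0\cap\WW_\ep$.
\end{Lem}

\begin{proof}
It is given in the Appendix.
\end{proof}

\begin{Thm}\label{thm:general}
Under Assumptions~\ref{ass:plant} and~\ref{ass:spare}, $\HH$ has a gluing output.
Consequently, a dynamic feedback and a gluing function turn $\HH$ into the restriction of \eqref{eq:linear} to an open set.
\end{Thm}

\begin{proof}
With the objects of Lemma~\ref{lem:straight}, apply Theorem~\ref{thm:real} to the identity $\gamma_-$ of $V_-$ and to
$$\gamma_+:=\theta_-^{-1}\circ(g^{-1}\times\id)\circ\theta_+:V_+\to V_- .$$
Let $Z:=\Theta\circ Z_0$ and $\QQ:=\Theta(\QQ_0)$.
Then (G1) holds.
The set $\QQ\cap\{z_1=0\}$ consists of all wall points with $\pi_N\in V_-$, so it is invariant under $S$.
If $x_*$ denotes the first component of $\theta_-(\pi_N(\bar z))$, then $X(\bar z)=x_*$ on $\WW_-$ and $X(\bar z)=g(x_*)$ on $\WW_+$.
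This gives (G2).
\end{proof}

\begin{Cor}\label{cor:idle}
Every plant satisfying Assumption~\ref{ass:plant}, with any $p\ge1$, has a gluing output after an integrator $\dot y_0=u_0$, $y_0^+=y_0$, is appended to it.
\end{Cor}

\begin{proof}
The extended plant satisfies Assumptions~\ref{ass:plant} and~\ref{ass:spare}, with $y_0$ as its first output.
\end{proof}

The input $u_0$ is idle: it belongs to the controller and requires no actuator.

For a local statement, we drop (A1) and let $f$ be any smooth map.
We say that $\HH$ is {\em flat through the jump} at $x_0\in\DD$ if there are flat charts $Z^-$ and $Z^+$, with domains $\UU^-$ and $\UU^+$ and the same image, such that
\begin{itemize}
\item $\UU^-$ contains a point with $x=x_0$;
\item $\Psi:=(Z^+)^{-1}\circ Z^-$ maps $\UU^-\cap\{x\in\DD\}$ onto $\UU^+\cap\{x\in\GG\}$, and $x\circ\Psi=g(x)$ on the former set.
\end{itemize}
A gluing output gives such charts at every $x_0\in\DD$, namely restrictions of $Z$ and $S\circ Z$.

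\begin{Cor}\label{cor:flat}
Let (A2) and (A3) hold with a smooth $f$ and $p\ge2$.
Suppose that there are flat charts around a point with $x=x_0\in\DD$ and around a point with $x=g(x_0)$, and that in each of them $\rho$ is a positive multiple of a function of $p-1$ of the outputs and their derivatives.
Then $\HH$ is flat through the jump at $x_0$.
\end{Cor}

\begin{proof}
It is given in the Appendix.
\end{proof}

\begin{Rmk}
For $p\ge2$, the hypothesis on $\rho$ is automatic in two common cases.
If $\rho$ is a function of the flat outputs without their derivatives, it can be taken locally as one of them.
If (A1) holds and $\DD$ and $\GG$ are locally hyperplanes, each has an equation $\sum_ic_i(\dd/\dd t)y_i={\rm const}$ with polynomials $c_i$.
A unimodular polynomial change of $y$ then reduces the row $(c_1,\dots,c_p)$ to one nonzero entry. \End
\end{Rmk}

\subsection{Single-Input Systems}

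The second input in the preceding results cannot be dropped.

\begin{Thm}\label{thm:single}
Let Assumption~\ref{ass:plant} hold with $p=1$.
Then $\HH$ is flat through the jump at $x_0\in\DD$ if and only if there is a local diffeomorphism $\varphi$ of $\R$ such that, for $x\in\DD$ near $x_0$,
\begin{equation}\label{eq:point}
g(x)=\Big(\varphi(y),\frac{\dd}{\dd t}\varphi(y),\dots,\frac{\dd^{n-1}}{\dd t^{n-1}}\varphi(y)\Big).
\end{equation}
\end{Thm}

\begin{proof}
If \eqref{eq:point} holds, take $Z^-=\varphi(y)$ and $Z^+=y$ on small corresponding domains.

For the converse, we count orders, as in the classical theory of single-input dynamic feedback (cf.\ \cite{CLM89}).
Write $\Psi$ as $y'=F(\bar y)$ and its inverse as $y=F'(\bar y')$.
Let $k$ be the largest integer for which $\partial F/\partial y^{(k)}$ is not identically zero, and suppose that $k\ge1$.
Let $\UU$ be the open set where this derivative is nonzero.
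Let $l\ge0$ be the largest integer for which $\partial F'/\partial (y')^{(l)}$ is not identically zero on $\Psi(\UU)$.
It exists because $F'$ is not locally constant.
Differentiating $y=F'(F,\dot F,\dots)$ with respect to $y^{(k+l)}$ gives
$$0=\frac{\partial F'}{\partial (y')^{(l)}}\,\frac{\partial F}{\partial y^{(k)}}\qquad\text{on }\UU,$$
which is a contradiction.
So, locally, $F=\varphi(y)$.
In the same way $F'$ depends locally only on $y'$, and $\varphi$ is a local diffeomorphism.
Now $x\circ\Psi=g(x)$ is \eqref{eq:point}.
\end{proof}

\begin{Exam}\label{ex:single}
The jump map of Example~\ref{ex:robot} is not the prolongation of any map $q\mapsto\varphi(q)$.
Otherwise we would have
$$\dot q^+=\dd\varphi\,\dot q,\qquad\ddot q^+=\dd\varphi\,\ddot q+\dd^2\varphi(\dot q,\dot q).$$
The link equation shows that $\ddot q^+-\ddot q$ depends only on $(q,\dot q)$.
This forces $\dd\varphi=I$ on the wall, and so $\dot q^+=\dot q$, which is false.

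For chains of equal length, the state transformations that come from static feedback equivalences are prolongations of this kind.
Hence, for every $p$, static feedback does not linearize this robot through an impact.
For $p=1$, Theorem~\ref{thm:single} excludes flat outputs of every order.
Yet Theorem~\ref{thm:impact} applies as soon as a second joint is added, even one that is uncoupled from the first and never hits anything. \End
\end{Exam}

\section{Tracking Control by Gluing}\label{sec:track}

Suppose that a plant has a gluing output, and that a reference is generated by a solution $(\zeta\rr,v\rr)$ of \eqref{eq:linear} with $\zeta\rr$ in a compact part of the glued domain.
Then $v=v\rr+F(\zeta-\zeta\rr)$, with $A+BF$ Hurwitz, gives local tracking with linear error dynamics.
For the plants of Theorem~\ref{thm:impact}, we now treat references that were not generated in this way, and arbitrary initial states of the plant.

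\subsection{Standing Assumptions}

\begin{Assn}\label{ass:ref}
{\bf (C1)} The reference $r(t)$, $t\ge0$, is a solution of $\HH$ with $r(0)\notin\DD\cup\GG$ that stays in a compact subset of $\CC$.\\
{\bf (C2)} Its input $u\rr$ is smooth between jumps, and $u\rr$ and each of its derivatives are bounded on $[0,\infty)$. \End
\end{Assn}

The input may be discontinuous at the jump times $\tau_1<\tau_2<\cdots$ of $r$.
Along $r$, $\ddot y_1$ is bounded, and $|\dot y_1|$ is bounded away from zero just before and after the jumps.
Hence there is $\delta>0$ with $\tau_1\ge\delta$ and $\tau_{j+1}-\tau_j\ge\delta$.

Let $Z$ be the gluing output of Theorem~\ref{thm:impact}, with $K$ and $\Omega$ as in Section~\ref{sec:gluing}.
Here $\Omega=\R^{pK}\setminus\{z_1=\dot z_1=0\}$.
Let $z\rr(t)$ be the value of $z$ along the reference, let $\sigma\rr(t):=(-1)^j$ when $j$ jumps have occurred, and let $w\rr:=S_{\sigma\rr}z\rr$.
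By \eqref{eq:mirror}, the $i$-th component of $w\rr$ is of class $C^{k_i-1}$.
Its higher derivatives may still jump.

\subsection{Controller Design}

We remove these remaining jumps by a change of output that does not affect \eqref{eq:mirror}.
Let $\phi_c$, $c\in\R$, be the flow of the bounded vector field $s^{k_1}/(1+s^{2k_1})$ on $\R$.
For $c\in\R^p$, define a diffeomorphism of $\R^p$ by
$$H_c(w):=\big(\phi_{c_1}(w_1),\ w_2+c_2w_1^{k_2},\ \dots,\ w_p+c_pw_1^{k_p}\big).$$
It preserves the sign of $w_1$, and it changes $w_i$ by a smooth multiple of $w_1^{k_i}$.
Therefore, for every smooth $c(t)$, the following holds.
\begin{itemize}
\item[($*$)] At a zero of $w_1(t)$, the $i$-th components of $w(t)$ and $H_{c(t)}(w(t))$ have the same derivatives of order less than $k_i$.
\end{itemize}

\begin{Lem}\label{lem:ref}
Under Assumptions~\ref{ass:plant}, \ref{ass:impact}, and~\ref{ass:ref}, there are smooth functions $c^\sigma:[0,\infty)\to\R^p$, $\sigma=\pm1$, which vanish near $t=0$ and have bounded derivatives of each order $j\ge0$, such that
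$$\omega\rr(t):=H_{c^{\sigma\rr(t)}(t)}(w\rr(t))$$
is of class $C^K$ and $\zeta\rr:=(\omega\rr,\dots,\omega\rr^{(K-1)})$ stays in a compact subset of $\Omega$.
\end{Lem}

\begin{proof}
It is given in the Appendix.
\end{proof}

Let $\omega:=H_{c^\sigma(t)}(S_\sigma z)$ and $\zeta:=(\omega,\dots,\omega^{(K-1)})$.
For fixed $t$ and $\sigma$, this is a change of coordinates on $\Omega$, whose inverse we write as $\eta=\Gamma_\sigma(t,\zeta)$.
Fix $\lambda>0$.
The controller applies $u=U(\eta)$, and it chooses the free derivative $z^{(K)}$ so that
\begin{equation}\label{eq:error}
\Big(\frac{\dd}{\dd t}+\lambda\Big)^K(\omega-\omega\rr)=0 .
\end{equation}
This determines $z^{(K)}$ as a function of $(t,\eta,\sigma)$, because $H_c$ has an invertible Jacobian.
Initially $\sigma=1$.
When the plant jumps, $\sigma$ changes sign and $\eta$ is reset so that $\zeta$ is unchanged.
By ($*$) and \eqref{eq:mirror}, this reset changes $x=X(\eta)$ into $g(x)$, so it agrees with the jump of the plant.

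\begin{Thm}\label{thm:track}
Suppose that Assumptions~\ref{ass:plant}, \ref{ass:impact}, and~\ref{ass:ref} hold.

(a) For every $x_0\in\CC$ and almost every $\eta(0)$ in the manifold $X^{-1}(x_0)$, the closed-loop solution exists for all $t\ge0$ and has finitely many jumps on bounded intervals.
The same is true for every $\eta(0)$ sufficiently close to $\zeta\rr(0)$.

(b) Along each of these solutions, $\zeta-\zeta\rr$ has no jumps and obeys \eqref{eq:error}.
For each $\lambda'\in(0,\lambda)$, there are $C_0$ and $T_0$, depending on the solution, such that
$$|x(t)-r(t)|\le C_0e^{-\lambda't}$$
whenever $t\ge T_0$ and $|t-\tau_j|>C_0e^{-\lambda't}$ for all $j$.
\end{Thm}

\begin{proof}
We have $\zeta(0)=\eta(0)$.
Let $\omega$ be the solution of \eqref{eq:error} on $[0,\infty)$ with these initial data.
If $\omega_1$ has no double zero, then $\zeta$ stays in $\Omega$ and the zeros of $\omega_1$ have no finite accumulation point.
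In this case $x=X(\Gamma_\sigma(t,\zeta))$, with $\sigma={\rm sgn}\,\omega_1$ between the zeros, is the closed-loop solution, and it jumps exactly at these zeros.
Since $\zeta\rr$ stays in a compact subset of $\Omega$ and \eqref{eq:error} is stable, there is no double zero when $\eta(0)$ is close to $\zeta\rr(0)$.

The function $X$ does not depend on $z_1^{(K-1)}$.
So $X^{-1}(x_0)$ is the product of a manifold with the line of this coordinate, which we call $s$.
On each such line,
$$\omega_1(t)=\omega_*(t)+s\,b(t),\qquad b(t):=\frac{t^{K-1}e^{-\lambda t}}{(K-1)!},$$
where $\omega_*$ does not depend on $s$.
There is no double zero at $t=0$, since $\eta(0)\in\Omega$.
There is one at some $t>0$ if and only if $-s$ is a critical value of the $C^1$ function $\omega_*/b$ on $(0,\infty)$.
By Sard's theorem, these values form a null set.
The set of all initial data that lead to a double zero is a countable union of closed sets, so Fubini's theorem gives (a).

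For (b), let $\Delta:=|\zeta-\zeta\rr|$, which is $O(e^{-\lambda't})$.
The state $X(\Gamma_\sigma(t,\zeta))$ is a smooth function of $\zeta\in\Omega$ and of finitely many derivatives of $c^\sigma$.
By Lemma~\ref{lem:ref}, it is Lipschitz in $\zeta$ on a ball of fixed radius around $\zeta\rr(t)$, with a constant $L$ independent of $t$.
Since $r=X(\Gamma_{\sigma\rr}(t,\zeta\rr))$, we get $|x-r|\le L\Delta$ for all large $t$ with $\sigma=\sigma\rr$.

If $\sigma(t)\ne\sigma\rr(t)$, then $\omega_1\omega_{{\rm r},1}\le0$, and so $|\omega_{{\rm r},1}(t)|\le\Delta(t)$.
By Lemma~\ref{lem:ref}, there is $\mu>0$ such that $|\dot\omega_{{\rm r},1}|\ge\mu$ whenever $|\omega_{{\rm r},1}|\le\mu$.
For large $t$, the function $\omega_{{\rm r},1}$ therefore has a zero within $\Delta(t)/\mu$ of $t$.
This zero is one of the $\tau_j$, which proves (b).
\end{proof}

\section{A Remark}

The results are exact, but they have a cost.
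The compensator may have high order, it is reset at the jumps of the plant, and we give no bound on the input for solutions that pass close to grazing.
Plastic impacts and Zeno solutions are not treated.
One structural question also remains.
For $p\ge2$, we do not know whether the idle input of Corollary~\ref{cor:idle} can be avoided when the boundary involves all the outputs of every flat chart.

\appendix

\noindent{\em Proof of Lemma~\ref{lem:basic}}:
We use Hadamard's lemma: a smooth function that vanishes on a regular hypersurface $\{s=0\}$ is a smooth multiple of $s$.

(a) Suppose that $F=y_1^jF_j$ with $F_j$ smooth and $0\le j<m$.
On the wall, the coefficient of $t^j$ in $F\ts$ is $\dot y_1^jF_j$.
So $F_j$ vanishes there, and $F_j=y_1F_{j+1}$ with $F_{j+1}$ smooth.
The claim follows by induction.

(b) Let $P_0:=0$, and suppose that $P_j[y_1]$ has the required coefficients of $t^0,\dots,t^{j-1}$.
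On the wall, define
$$Q_j:=\big(\phi_j-P_j^{(j)}/j!\big)/\dot y_1^j .$$
In the finitely many variables $y_1,\dot y_1,\dots$ involved, the wall is a closed hypersurface of the open set that defines $\JJ_m(O)$.
Hence $Q_j$ extends smoothly to that set.
Then $P_{j+1}:=P_j+y_1^jQ_j$ has the required coefficients up to $t^j$.
Take $P:=P_M$. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:straight}}:
Write $\DD=\R^{k_1}\times\hat\DD_-$ and $\GG=\R^{k_1}\times\hat\DD_+$.
Let $m:=k_1+\max_ik_i$, $N:=(m,\dots,m)$, and $d:=pm$.
The last $p-1$ blocks of a point of $\R^d$ determine a value of $\hat x$.
Let $\Sigma_\ep:=\{\hat x\in\hat\DD_\ep\}\subset\R^d$.

{\em Step 1: mapping the boundary into the wall.}
Define $\beta:\PP\to\JJ$ by $\beta:=(\rho e^{y_1},\hat y)$.
It sends $\{\rho\ne0\}$ off the wall.
At a point with $\hat x\in\hat\DD_\ep$, we have $\rho\ts=\ep te^{b(t)}$ for some series $b$.
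The image of this point lies in $\WW_\ep$, satisfies $\pi_N\in\Sigma_\ep$, and has $a=b+y_1\ts$.

The vector $[b]_{k_1}$ involves only derivatives of $\hat y$ of order less than $m$, so it is a smooth function on $\Sigma_\ep$.
Thus $x=\chi_\ep\circ\pi_N\circ\beta$ at such points, where $\chi_\ep$ reads off $\hat x$ and recovers the first chain from $[a]_{k_1}-[b]_{k_1}$.
Together with the $d-n$ coordinates other than $[a]_{k_1}$ and $\hat x$, the map $\chi_\ep$ is a diffeomorphism from $\Sigma_\ep$ onto $(\R^{k_1}\times\hat\DD_\ep)\times\R^{d-n}$.

{\em Step 2: moving $\Sigma_\ep$ into a hyperplane.}
The hypersurface $\hat\DD_\ep$ has a nowhere vanishing normal $\nabla\rho$.
So it has a tubular neighborhood in $\hat\XX$ with coordinates $(q,\vartheta)\in\hat\DD_\ep\times\R$, in which it is $\{\vartheta=0\}$.
Let $O_\ep\subset\R^d$ be the open set on which $\hat x$ lies in this neighborhood.
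Interchanging $\vartheta$ and $a_0$ is a diffeomorphism of $O_\ep$.
Compose it with the permutation of the coordinates of $\R^d$ that interchanges $a_0$ and the first entry of the second block.
We obtain a diffeomorphism $\gamma_\ep:O_\ep\to O_\ep'$ with
$$\gamma_\ep(\Sigma_\ep)=O_\ep'\cap\Pi,$$
where $\Pi$ is the hyperplane on which that entry is zero.
Let $\Theta:\JJ_N(O)\to\JJ_N(O')$ be given by Theorem~\ref{thm:real}.

{\em Step 3: division.}
The map $y':=\Theta\circ\beta$ is defined on $\PP$.
Its first component is a positive multiple of $\rho$, and its second vanishes where $\rho=0$.
Hence
$$Z_0:=(y_1',\ y_2'/y_1',\ y_3',\dots,y_p')$$
is smooth on $\PP$ and satisfies (G1).
With $\kappa(\bar z):=(z_1,z_1z_2,z_3,\dots,z_p)$, we have
\begin{equation}\label{eq:kappa}
\kappa\circ Z_0=\Theta\circ\beta .
\end{equation}
On $\WW_\ep$, the map $\kappa$ replaces $z_2\ts$ by $\ep te^az_2\ts$.
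So $\pi_N\circ\kappa=\kappa_\ep\circ\pi_N$ for a map $\kappa_\ep:\R^d\to\Pi$.
Together with the last entry of the second block, $\kappa_\ep$ is a diffeomorphism from $\R^d$ onto $\Pi\times\R$.

Let $V_\ep:=\kappa_\ep^{-1}(O_\ep')$ and $l:=d-n+1$.
By Steps 1 and 2, $\chi_\ep\circ\gamma_\ep^{-1}\circ\kappa_\ep$ is the first component of a diffeomorphism $\theta_\ep$ from $V_\ep$ onto $(\R^{k_1}\times\hat\DD_\ep)\times\R^l$.
Also, $Z_0$ maps $\PP$ into $\JJ_N(V)$, and $\kappa$ maps $\JJ_N(V)$ into $\JJ_N(O')$.

{\em Step 4: the inverse.}
On $\JJ_N(V)$, write $(s,\hat y):=\Theta^{-1}\circ\kappa$, where $s$ is a positive multiple of $z_1$.
At points of $\WW_\ep$, the corresponding $\hat x$ lies in $\hat\DD_\ep$, so that $\rho=0$ and $\dot\rho$ has the sign $\ep$.
Therefore, $\mu:=\rho/s$ is smooth on the domain where $\hat x\in\hat\XX$, and $\mu=\dot\rho/\dot s>0$ on the wall.
The domain
$$\QQ_0:=\{\bar z\in\JJ_N(V):\hat x\in\hat\XX,\ \mu>0\}$$
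thus contains $\JJ_N(V)\cap\WW$.

Define $Y_0:\QQ_0\to\PP$ by $Y_0:=(-\log\mu,\hat y)$.
Then $\beta\circ Y_0=\Theta^{-1}\circ\kappa$, and \eqref{eq:kappa} gives $\kappa\circ Z_0\circ Y_0=\kappa$.
As $\kappa$ preserves $z_1$ and is injective on the dense set $\{z_1\ne0\}$, we get $Z_0\circ Y_0=\id$.
Conversely, \eqref{eq:kappa} gives $\Theta^{-1}\circ\kappa\circ Z_0=\beta$.
Hence $\mu\circ Z_0=e^{-y_1}$ where $\rho\ne0$, and everywhere by continuity.
So $Z_0$ maps $\PP$ into $\QQ_0$, and $Y_0\circ Z_0=\id$.
Finally, on $\QQ_0\cap\WW_\ep$,
$$x\circ Y_0=\chi_\ep\circ\pi_N\circ\Theta^{-1}\circ\kappa=\chi_\ep\circ\gamma_\ep^{-1}\circ\kappa_\ep\circ\pi_N,$$
as required. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Corollary~\ref{cor:flat}}:
Let $\bar y^-$ and $\bar y^+$ be the images of the two points under the two charts.
After relabeling, $\rho$ is a positive multiple of a function $\rho^\pm$ of $\hat y$ and its derivatives near $\bar y^\pm$, and $\pm\dot\rho^\pm>0$ at $\bar y^\pm$.
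Choose $k$ such that the images of the charts, the state $x$, $\rho^\pm$, and $\dot\rho^\pm$ involve only derivatives of order less than $k$.
Let $\xi^\pm\in\R^{pk}$ be the corresponding truncations of $\bar y^\pm$.
By adding a constant to $y_2$ in one chart, we may assume that their parts $\hat\xi^\pm\in\R^{(p-1)k}$ are distinct.

Choose disjoint neighborhoods $B^\pm$ of $\hat\xi^\pm$ on which $\pm\dot\rho^\pm>0$ and in which $\{\rho^\pm=0\}$ is diffeomorphic to a Euclidean space.
Consider an auxiliary plant made of $p$ chains of length $k$ on $\R^k\times(B^-\cup B^+)$, with the boundary function $\rho^\pm$.
Its boundary parts $\DD'$ and $\GG'$ are diffeomorphic to $\R^{pk-1}$.

In a flat chart, $x$ is a submersion, as noted after \eqref{eq:closed}.
So $g\circ x:\DD'\to\GG$ and $x:\GG'\to\GG$ are submersions near $\xi^-$ and $\xi^+$, and they take the same value at these points.
By the local normal form of submersions, there is a local diffeomorphism $g'$ from $\DD'$ to $\GG'$ with $g'(\xi^-)=\xi^+$ and $x\circ g'=g\circ x$.
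Every germ of a diffeomorphism of a Euclidean space is the germ of a global one, obtained by cutting off its nonlinear part in a small ball.
Hence we may take $g':\DD'\to\GG'$ to be a diffeomorphism that satisfies this identity near $\xi^-$.

Theorem~\ref{thm:general} gives a gluing output $Z$ of the auxiliary plant with the jump map $g'$.
The isomorphism $Z^{-1}\circ S\circ Z$ is defined on a domain around $\bar y^-$.
It preserves the boundary and acts there by $g'$ on the derivatives of order less than $k$.
In particular, it sends $\bar y^-$ to a point with truncation $\xi^+$, which lies in the image of the second chart.
The first chart followed by $Z$, and the second chart followed by $S\circ Z$, are then the required charts, after restriction to small corresponding domains. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:ref}}:
By (C1) and (C2), the sequence $(r,u\rr,\dot u\rr,\dots)$ stays in a subset of $\JJ^\circ$ that is compact in the product topology.
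Hence each one-sided derivative of $w\rr$ is bounded, and $(w_{{\rm r},1},\dot w_{{\rm r},1})$ is bounded away from zero.

Since $k_1\ge2$, we have $\phi_c(0)=0$ and $\partial_s\phi_c(0)=1$.
Integrating the equation of the flow then gives $\phi_c(s)=s+s^{k_1}\vartheta(s,c)$, where $\vartheta$ is smooth and $\vartheta(0,c)=c$.

Fix $j$, and let $w^-$ and $w^+$ be the Taylor series of $w\rr$ at $\tau_j$ from the left and from the right.
For a formal series $c$, the equation $H_c(w^+)=w^-$ reads
$$\vartheta(w_1^+,c_1)=\frac{w_1^--w_1^+}{(w_1^+)^{k_1}},\qquad c_i=\frac{w_i^--w_i^+}{(w_1^+)^{k_i}}\quad(i\ge2).$$
The right-hand sides are power series, because $w_1^+$ has a simple zero and $w_i^--w_i^+$ vanishes to order at least $k_i$.
Since $\vartheta(0,c)=c$, the first equation determines the coefficients of $c_1$ one after another.
Each coefficient of $c$ is a smooth function of $1/\dot w_{{\rm r},1}(\tau_j)$ and of finitely many coefficients of $w^\pm$.
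So it is bounded uniformly in $j$.
Let $c_{(j)}$ be the truncation of $c$ at degree $K$.

Take a smooth function $\chi$ that equals $1$ near $0$ and is supported in $(-\delta/2,\delta/2)$, and define
$$c^\sigma(t):=\sum_{j:\,(-1)^j=\sigma}\chi(t-\tau_j)\,c_{(j)}(t-\tau_j).$$
The terms have disjoint supports, so each derivative of $c^\sigma$ is bounded, and $c^\sigma$ vanishes near $t=0$.
Just before $\tau_j$, we have $c^{\sigma\rr}=0$ and $\omega\rr=w\rr$.
Just after $\tau_j$, we have $c^{\sigma\rr}(t)=c_{(j)}(t-\tau_j)$.
Thus the left and right derivatives of $\omega\rr$ at $\tau_j$ agree up to order $K$, and $\omega\rr$ is of class $C^K$.

Finally, $\zeta\rr$ is a continuous function of finitely many derivatives of $c^{\sigma\rr}$ and $w\rr$.
These range over a compact set on which $(w_1,\dot w_1)\ne(0,0)$.
By ($*$), the image of this set lies in $\Omega$. \hfill$\blacksquare$

\begin{thebibliography}{99}

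\bibitem{SS05}
S.~N. Simi\'c, K.~H. Johansson, J.~Lygeros, and S.~Sastry, ``Towards a geometric theory of hybrid systems,'' {\em Dyn. Contin. Discrete Impuls. Syst. Ser. B}, vol.~12, 2005.

\bibitem{BRS15}
S.~A. Burden, S.~Revzen, and S.~S. Sastry, ``Model reduction near periodic orbits of hybrid dynamical systems,'' {\em IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{KSS}
J.~Kim, H.~Shim, and J.~H. Seo, ``State estimation and tracking control for hybrid systems by gluing the domains,'' arXiv:1810.04404, 2018.

\bibitem{Bro16}
B.~Brogliato, {\em Nonsmooth Mechanics: Models, Dynamics and Control}, 3rd ed. Springer, 2016.

\bibitem{FTZ13}
F.~Forni, A.~R. Teel, and L.~Zaccarian, ``Follow the bouncing ball: Global results on tracking and state estimation with impacts,'' {\em IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{Bie13}
J.~J.~B. Biemond, N.~van de Wouw, W.~P.~M.~H. Heemels, and H.~Nijmeijer, ``Tracking control for hybrid systems with state-triggered jumps,'' {\em IEEE Trans. Autom. Control}, vol.~58, 2013.

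\bibitem{Bie16}
J.~J.~B. Biemond, W.~P.~M.~H. Heemels, R.~G. Sanfelice, and N.~van de Wouw, ``Distance function design and Lyapunov techniques for the stability of hybrid trajectories,'' {\em Automatica}, vol.~73, 2016.

\bibitem{Sac14}
A.~Saccon, N.~van de Wouw, and H.~Nijmeijer, ``Sensitivity analysis of hybrid systems with state jumps with application to trajectory tracking,'' in {\em Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{MG09}
B.~Morris and J.~W. Grizzle, ``Hybrid invariant manifolds in systems with impulse effects with application to periodic locomotion in bipedal robots,'' {\em IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{YP23}
W.~Yang and M.~Posa, ``Impact-invariant control: Maximizing control authority during impacts,'' arXiv:2303.00817, 2023.

\bibitem{TLS26}
S.~Teng, H.~Liu, and K.~Sreenath, ``Embedding hybrid systems into continuous latent vector fields,'' arXiv:2606.10596, 2026.

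\bibitem{SMK13}
K.~Sreenath, N.~Michael, and V.~Kumar, ``Trajectory generation and control of a quadrotor with a cable-suspended load: A differentially-flat hybrid system,'' in {\em Proc. IEEE Int. Conf. Robotics and Automation}, 2013.

\bibitem{KH19}
T.~Kleinert and V.~Hagenmeyer, ``Flat hybrid automata as a class of reachable systems: Introductory theory and examples,'' arXiv:1906.02790, 2019.

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' {\em Int. J. Control}, vol.~61, 1995.

\bibitem{FLMR99}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems,'' {\em IEEE Trans. Autom. Control}, vol.~44, 1999.

\bibitem{Ben73}
C.~H. Bennett, ``Logical reversibility of computation,'' {\em IBM J. Res. Develop.}, vol.~17, 1973.

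\bibitem{QR07}
A.~Quadrat and D.~Robertz, ``Computation of bases of free modules over the Weyl algebras,'' {\em J. Symbolic Comput.}, vol.~42, 2007.

\bibitem{Spo87}
M.~W. Spong, ``Modeling and control of elastic joint robots,'' {\em J. Dyn. Syst. Meas. Control}, vol.~109, 1987.

\bibitem{CLM89}
B.~Charlet, J.~L\'evine, and R.~Marino, ``On dynamic feedback linearization,'' {\em Systems Control Lett.}, vol.~13, 1989.

\end{thebibliography}

\end{document}
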